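\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathsf e}
\newcommand{\dd}{\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\err}{\mathcal E_N}
\newcommand{\DB}{B$^2$}
\newcommand{\ADB}{B$^2$ASIL}

\title{Limit laws of the double bootstrap algorithm with unbounded weights:\\ a phase transition in the shape of the archipelago}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
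The double bootstrap algorithm splits $N$ particles into $N_1$ islands of size $N_2$ and resamples both within and between islands. For bounded importance weights, Del Moral, Moulines, Olsson and Verg\'e proved a central limit theorem whose variance does not depend on the ratio of $N_1$ to $N_2$. We ask whether this shape is always irrelevant, and show that it is not. We consider bounded test functions, and weights whose mean and tail are controlled uniformly in the parent particle. As $N_1,N_2\to\infty$, we approximate the law of the error by a compound Poisson law in which each weight is multiplied by a Galton--Watson martingale, in an environment created by that weight. This holds at a fixed horizon and, under mixing, uniformly in time. For weights with uniformly bounded second moments it gives the known Gaussian limit, with no relation between $N_1$ and $N_2$. For tails of order $t^{-\alpha}$, $1<\alpha<2$, under a joint regular variation assumption, it gives a phase transition at $N_1\asymp N_2^{\alpha-1}$. With fewer islands the limit is $\alpha$-stable, and island selection inflates it by fractional moments of a critical branching process. With more islands, island selection has no effect on the limit. At the threshold the limit is infinitely divisible and, outside degenerate cases, not stable. For the same tails and a fixed horizon, the adaptive version of the algorithm has the limit law of an undivided filter for every shape.
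\end{abstract}

\section{Introduction}

This paper concerns the fluctuations of \emph{particle island} algorithms, which are parallel versions of sequential Monte Carlo (SMC) methods for Feynman--Kac flows. A population of $N=N_1N_2$ particles is divided into $N_1$ islands with $N_2$ particles each, and every island runs its own particle filter. In the \emph{double bootstrap} (\DB) algorithm of Verg\'e et al.\ \cite{VDDM}, whole islands are also resampled at each step, in proportion to their average weights. In the adaptive version (\ADB) this is done only when the coefficient of variation of the island weights exceeds a threshold.

Del Moral, Moulines, Olsson and Verg\'e \cite{DMOV} proved a central limit theorem (CLT) for both algorithms as $N_1$ and $N_2$ tend jointly to infinity. They assume that the importance weights are bounded and that $N_1$ is subexponential in $N_2$. Their formula for \DB\ has two notable features. The variance contributed by a mutation that is followed by $k$ island selections is $k+1$ times its value in an undivided filter. Moreover, the formula does not depend on the \emph{shape} $(N_1,N_2)$ of the archipelago. We ask whether these features belong to the algorithm or to the assumption on the weights.

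Unbounded weights arise when the proposal has lighter tails than the target, when a potential has a pole, or when the weights are noisy estimates. For a single population, CLTs under moment conditions are given in \cite{Ch,DM}, and mean square bounds under uniformly bounded conditional second moments in \cite{MS}. Rates for self-normalized importance sampling with infinite variance are obtained in \cite{DJKW}. Further theory for island and distributed filters \cite{IV,HW,HWC} concerns $L^p$ bounds and Gaussian limits, again with bounded potentials. We know of no earlier limit law for an island algorithm with heavy-tailed weights.

The answer comes from following one particle. A particle of weight $W$ gives its island a weight of about $1+W/N_2$. If $W\ll N_2$, island selection does not notice the particle, and the number of copies of its island evolves as a critical Poisson Galton--Watson process $\{Z_k\}$. The factor in \cite{DMOV} is $\E Z_k^2=k+1$. If $W\gg N_2$, the island receives many copies at once, and the law of large numbers removes this randomness. What matters is therefore the size, compared with $N_2$, of the weights responsible for the error. These weights are of order one when the variance is finite, and of order $N^{1/\alpha}$ when the tail is $t^{-\alpha}$ with $1<\alpha<2$.

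At the threshold $N^{1/\alpha}\asymp N_2$ and beyond it, the error is carried by islands that are far from the target. The uniform Hoeffding bounds on which \cite{DMOV} rests are then unavailable. We control instead a weighted average over the islands, propagate an exponential functional backwards in time, and separate the contributions of single particles by a Lindeberg replacement argument. The backward recursion is the classical one for branching processes \cite{AN}, and the structure is that of two-level branching \cite{DH}. That clusters of large values modify a stable limit is familiar from dependent sequences \cite{BJMW}. Here the law of the cluster depends on the size of the value that starts it.

Under the assumptions of Section~\ref{sec:ass}, our contributions are the following.
\begin{itemize}
\item We approximate the law of the error of \DB\ by an explicit compound Poisson law, with no relation between the rates at which $N_1$ and $N_2$ diverge. The model may depend on $N$, and under mixing so may the horizon (Theorem~\ref{thm:main}).
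\item For jointly regularly varying weights of index $\alpha\in(1,2)$ and a fixed horizon, we identify the limit of \DB\ on both sides of the threshold and at the threshold. We also show that \ADB\ has the limit of an undivided filter for all shapes (Theorems~\ref{thm:adapt} and~\ref{thm:rv}).
\item We extend the CLT of \cite{DMOV} to uniformly bounded conditional second moments and remove its growth condition. We also give two families of Gaussian limits in which $k+1$ is replaced by $1+k\gamma$, with $\gamma\in[0,1]$ determined by the shape (Corollary~\ref{cor:gauss}).
\end{itemize}

Section~\ref{sec:pre} describes the algorithms and the assumptions. The general theorems are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:app}. Section~\ref{sec:proofs} contains the proofs, and the appendix collects some elementary inequalities.

\section{Preliminaries}\label{sec:pre}

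\subsection{Some notation}

We write $\mu\phi=\int\phi\,\dd\mu$, and use the usual notation for kernels acting on functions and measures. The supremum norm is $\|\cdot\|$, the $\ell^1$-norm on $\R^d$ is $|\cdot|$, and $\one$ is the constant function or the vector of ones. For $t\in\R$, let
\[
\ee(t)=e^{\ii t}-1-\ii t,\qquad
\psi(t)=\begin{cases}t^2,&|t|\le1,\\ 2|t|-1,&|t|>1.\end{cases}
\]
The function $\psi$ is convex, and $|\ee(t)|\le2\psi(t)$. Limits are taken along a sequence of pairs $(N_1,N_2)$ with $N=N_1N_2\to\infty$. Any object not called \emph{fixed} may depend on $N$, and \emph{bounded} means bounded uniformly in $N$. Constants $C$ do not depend on $N$.

\subsection{Feynman--Kac models and archipelagos}

Let $\eta_0$ be a probability measure on a measurable space. For $\ell\ge0$, let
\[
Q_\ell(x,\dd x')=w_\ell(x,x')R_\ell(x,\dd x'),
\]
where $R_\ell$ is a Markov kernel and $w_\ell>0$ is the importance weight function. Multiplying $w_\ell$ by a constant affects neither the flow nor the estimators. We therefore normalize the weights so that each $\eta_{\ell+1}=\eta_\ell Q_\ell$ is a probability measure. We set $Q_{\ell,p}=Q_\ell\cdots Q_{p-1}$, with $Q_{\ell,\ell}$ the identity.

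The \emph{island grown from a probability measure $m$} at time $\ell$ is the random measure
\[
\mu'=\frac1{N_2}\sum_{j=1}^{N_2}w_\ell(x_j,x_j')\,\delta_{x_j'},\qquad (x_j,x'_j)\ \text{i.i.d.\ with law } m(\dd x)R_\ell(x,\dd x').
\]
This combines selection on the individual level with mutation. An \emph{archipelago} at time $\ell$ is a family of nonzero finite measures $\{\mu^i_\ell\}_{i=1}^{N_1}$. We write
\[
\Omega^i_\ell=\mu^i_\ell\one,\qquad m^i_\ell=\frac{\mu^i_\ell}{\Omega^i_\ell},\qquad
\bar\mu_\ell=\frac1{N_1}\sum_i\mu^i_\ell,\qquad \bar\Omega_\ell=\bar\mu_\ell\one,\qquad
\omega^i_\ell=\frac{\Omega^i_\ell}{N_1\bar\Omega_\ell}.
\]
The estimator of $\eta_\ell$ is $\eta^N_\ell=\sum_i\omega^i_\ell m^i_\ell=\bar\mu_\ell/\bar\Omega_\ell$.

Both algorithms start from $\mu^i_0=\eta_0$ and repeat two steps.
\begin{enumerate}[(1)]
\item Either \emph{select}: draw $\tilde m^1,\dots,\tilde m^{N_1}$ independently from $\sum_i\omega^i_\ell\delta_{m^i_\ell}$ and set $\lambda^i=1$. Or do not select: set $\tilde m^i=m^i_\ell$ and $\lambda^i=N_1\omega^i_\ell$.
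\item Independently for each $i$, let $\mu^i_{\ell+1}$ be $\lambda^i$ times an island grown from $\tilde m^i$.
\end{enumerate}
The \DB\ algorithm always selects. The \ADB\ algorithm selects if and only if $N_1\sum_i(\omega^i_\ell)^2-1>\tau$, where $\tau>0$ is fixed. Up to a common factor in the island weights, these are the algorithms of \cite{DMOV}. The case $N_1=1$ is the undivided filter, which serves as our benchmark. We denote by $\F_\ell$ the $\sigma$-field of the history up to the creation of $\{\mu^i_\ell\}$.

\subsection{Assumptions}\label{sec:ass}

Let $n\ge1$ be the horizon. We measure the tails of the weights by
\[
\Psi(c)=\max_{\ell<n}\sup_x\int\psi\bigl(w_\ell(x,x')/c\bigr)R_\ell(x,\dd x'),\qquad c>0 .
\]
\begin{itemize}
\item[\bf(W)] There are a constant $B\ge1$ and positive numbers $a_N=o(N)$ such that
\[
\max_{\ell<n}\|Q_\ell\one\|\le B,\qquad N\Psi(a_N)\le B,\qquad N_2\Psi(N_2)\to0 .
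\]
\end{itemize}
The second condition says that a sum of $N$ weights fluctuates on a scale of at most $a_N$. The third is a weak law of large numbers for one island. It excludes, for instance, rare event problems in which only a bounded number of particles per island have appreciable weight. Jensen's inequality gives $\Psi(c)\ge\psi(1/c)$. Hence (W) implies that $N_2\to\infty$ and that $N\le Ba_N^2$ for large $N$.

For results that are uniform in time we use a mixing condition.
\begin{itemize}
\item[\bf(M)] There are constants $B\ge1$ and $\rho\in(0,1)$ such that, for all $\ell\le p\le n$ and all bounded $\phi$,
\[
B^{-1}\le Q_{\ell,p}\one\le B,\qquad \|Q_{\ell,p}(\phi-\eta_p\phi)\|\le B\rho^{p-\ell}\|\phi\| .
\]
\end{itemize}
This is the standard consequence of the strong mixing condition $\sigma_-\varphi\le M_\ell(x,\cdot)\le\sigma_+\varphi$ when $Q_\ell\phi=M_\ell(g_{\ell+1}\phi)$; see \cite{DG} and \cite[Section~5]{DMOV}. It does not require bounded weights.

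\section{Main results}\label{sec:main}

Let $h$ be a test function with $\|h\|\le1$. We study the rescaled error
\[
\err=\frac N{a_N}\bigl(\eta^N_nh-\eta_nh\bigr).
\]
For $0\le\ell\le n$, define
\[
f_\ell=Q_{\ell,n}(h-\eta_nh),\qquad H_\ell=(H_{\ell,j})_{j=1}^{n-\ell}=(Q_{\ell,\ell}\one,\dots,Q_{\ell,n-1}\one),\qquad v_\ell=(f_\ell,H_\ell).
\]
For $\ell\ge1$, let $(W_\ell,\xi_\ell)$ have the law of $(w_{\ell-1}(x,x'),x')$ under $\eta_{\ell-1}(\dd x)R_{\ell-1}(x,\dd x')$. This is the weight and position of an ideal particle born at time $\ell$.

\subsection{Systematic selection on the island level}

For $y\in(0,\infty)^k$, put $y_0=1$ and consider the Galton--Watson process, started from one individual, in which each member of generation $j-1$ has a Poisson number of children with mean $y_j/y_{j-1}$. Let $D(y)$ be the size of generation $k$ divided by $y_k$. In particular $D=1$ if $k=0$. Conditioning on successive generations gives
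\begin{equation}\label{eq:mom}
\E D(y)=1,\qquad \operatorname{Var}D(y)=\sum_{j=1}^k\frac1{y_j}.
\end{equation}
Given $(W_\ell,\xi_\ell)$, let $D_\ell$ have the law of $D\bigl(\one+W_\ell H_\ell(\xi_\ell)/N_2\bigr)$. The argument of $D$ lists the cumulative weights of an otherwise typical island that contains the particle $(W_\ell,\xi_\ell)$. Set
\[
c_\ell(u)=N\,\E\,\ee\Bigl(\frac{uW_\ell f_\ell(\xi_\ell)D_\ell}{a_N}\Bigr),\qquad
c^\circ_\ell(u)=N\,\E\,\ee\Bigl(\frac{uW_\ell f_\ell(\xi_\ell)}{a_N}\Bigr).
\]
These are the characteristic exponents of centered compound Poisson laws.

\begin{theorem}\label{thm:main}
Assume {\rm(W)} and $N_1\to\infty$. Assume also that $n$ is fixed, or that {\rm(M)} holds and $n$ depends on $N$ in an arbitrary way. Then the \DB\ algorithm satisfies, for every $u\in\R$,
\begin{equation}\label{eq:main}
\E e^{\ii u\err}-\exp\Bigl(\sum_{\ell=1}^nc_\ell(u)\Bigr)\longrightarrow0 .
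\end{equation}
Under {\rm(M)} we also have $\limsup_N\E|\err|<\infty$.
\end{theorem}

\subsection{Adaptive selection on the island level}

The next theorem gives conditions under which the branching factors disappear. It allows $N_1$ to stay bounded.

\begin{theorem}\label{thm:adapt}
Let $n$ be fixed and assume {\rm(W)}. Assume also that $a_N=o(N_2\sqrt{N_1})$, or that for some fixed $\beta\in[1,2)$,
\begin{equation}\label{eq:U}
N\Psi(a_N/\lambda)\le B\lambda^\beta\qquad\text{for all }\lambda\ge1 .
\end{equation}
Then the \ADB\ algorithm satisfies \eqref{eq:main} with $c_\ell^\circ$ in place of $c_\ell$.
\end{theorem}

When $N_1=1$ the first alternative holds automatically. Thus $c^\circ_\ell$ describes the undivided filter, and $D_\ell$ accounts for the whole effect of systematic island selection.

\section{Applications}\label{sec:app}

In this section $n$ is fixed, and $\{Z_k\}$ is the critical Galton--Watson process with Poisson offspring and $Z_0=1$. Thus $D(\one)$ has the law of $Z_k$ when $\one\in\R^k$.

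\subsection{Regularly varying weights}

\begin{itemize}
\item[\bf(R$_\alpha$)] The model and $h$ are fixed, and the functions $Q_\ell\one$ are bounded. There is a nonincreasing function $T:[0,\infty)\to(0,1]$, regularly varying with index $-\alpha$, such that
\[
R_\ell\bigl(x,\{w_\ell(x,\cdot)>t\}\bigr)\le CT(t)\qquad(\ell<n,\ \text{all }x\text{ and }t).
\]
Moreover, for $1\le\ell\le n$, the measures $\PP(W_\ell>t,\ v_\ell(\xi_\ell)\in\cdot)/T(t)$ converge weakly, as $t\to\infty$, to a finite measure $\pi_\ell(\dd z,\dd y)$ on $\R\times\R^{n-\ell}$.
\end{itemize}

\begin{example}
On $[-1,1]$, let $R_\ell=M$ have a continuous positive density, let $w_\ell(x,x')$ be proportional to $|x'|^{-1/\alpha}$ with $\alpha>1$, and let $h$ be continuous. The functions $v_\ell$ are continuous, and large weights occur only near $0$. So (R$_\alpha$) holds with $T(t)=1\wedge t^{-\alpha}$, and $\pi_\ell$ is a positive multiple of the point mass at $v_\ell(0)$. Condition (M) holds too.
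\end{example}

For $1<\alpha<2$ and $\vartheta\in[0,\infty]$, define
\[
\Lambda_{\ell,\vartheta}(u)=\int\pi_\ell(\dd z,\dd y)\int_0^\infty\E\,\ee\bigl(usz\,D(\one+sy/\vartheta)\bigr)\,\frac{\alpha\,\dd s}{s^{1+\alpha}},\qquad
\Lambda_\vartheta=\sum_{\ell=1}^n\Lambda_{\ell,\vartheta},
\]
where $D$ is replaced by $1$ when $\vartheta=0$. Each $\Lambda_{\ell,0}$ is the exponent of a centered, possibly degenerate, $\alpha$-stable law.

\begin{theorem}\label{thm:rv}
Assume {\rm(R$_\alpha$)} with $1<\alpha<2$. Choose $a_N$ such that $NT(a_N)\to1$, and let $N_2\to\infty$.
\begin{enumerate}[(a)]
\item For \ADB, whatever the behavior of $N_1$, the error $\err$ converges in distribution to the $\alpha$-stable law with exponent $\Lambda_0$.
\item For \DB, if $N_1\to\infty$ and $N_2/a_N\to\vartheta\in[0,\infty]$, then $\err$ converges in distribution to the infinitely divisible law with exponent $\Lambda_\vartheta$. There are three regimes.
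\begin{enumerate}[(i)]
\item If $\vartheta=0$, the limit is that of the undivided filter.
\item If $\vartheta=\infty$, the limit is $\alpha$-stable, with exponent
\[
\Lambda_\infty=\sum_{\ell=1}^n\E[Z_{n-\ell}^\alpha]\,\Lambda_{\ell,0}.
\]
Here $\E Z_k^\alpha>1$ for $k\ge1$, and $\E Z_k^\alpha\sim\Gamma(1+\alpha)(k/2)^{\alpha-1}$ as $k\to\infty$.
\item If $0<\vartheta<\infty$ and $\pi_\ell\{z\ne0\}>0$ for some $\ell<n$, the limit is not stable.
\end{enumerate}
\end{enumerate}
\end{theorem}

For $T(t)=1\wedge t^{-\alpha}$ we may take $a_N=N^{1/\alpha}$, and then
\[
(N_2/a_N)^\alpha=N_2^{\alpha-1}/N_1 .
\]
The transition thus occurs at $N_1\asymp N_2^{\alpha-1}$. For example, when $N_1=N_2$, systematic island selection does not change the limit for any $\alpha\in(1,2)$. With bounded weights and the same shape, it multiplies the variance terms by $1,2,\dots,n$.

\subsection{Gaussian limits}

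\begin{theorem}\label{thm:gauss}
Assume {\rm(W)} and $N_1\to\infty$. Assume also that $N\E[\psi(W_\ell/a_N);W_\ell>\varepsilon a_N]\to0$ for all $\varepsilon>0$ and $\ell\le n$. If
\begin{equation}\label{eq:var}
\frac N{a_N^2}\sum_{\ell=1}^n\E\Bigl[W_\ell^2f_\ell^2(\xi_\ell)\Bigl(1+\sum_{j=1}^{n-\ell}\frac1{1+W_\ell H_{\ell,j}(\xi_\ell)/N_2}\Bigr);\ W_\ell\le a_N\Bigr]\longrightarrow\varsigma^2,
\end{equation}
then, for \DB, the error $\err$ converges in distribution to $\mathsf N(0,\varsigma^2)$.
\end{theorem}

\begin{corollary}\label{cor:gauss}
Let $N_1,N_2\to\infty$. In each of the following cases, the error $\err$ of \DB\ is asymptotically centered Gaussian with variance
\[
\sum_{\ell=1}^n\{1+\gamma(n-\ell)\}V_\ell .
\]
\begin{enumerate}[(a)]
\item The model and $h$ are fixed, and $\sup_x\int w_\ell^2(x,x')R_\ell(x,\dd x')<\infty$ for $\ell<n$. Here $a_N=\sqrt N$, $V_\ell=\E[W_\ell^2f_\ell^2(\xi_\ell)]$ and $\gamma=1$.
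\item Condition {\rm(R$_2$)} holds with $T(t)=1\wedge t^{-2}$, and $\log N_2/\log N\to b$. Here $a_N=\sqrt{N\log N}$, $V_\ell=\int z^2\,\dd\pi_\ell$ and $\gamma=\min(1,2b)$.
\item The model and $h$ are as in (a), but every weight is multiplied by an independent copy of $e^{\sigma G-\sigma^2/2}$, where $G\sim\mathsf N(0,1)$, $\sigma\to\infty$, and
\[
\frac{\log N-2\sigma^2}{\sigma}\to\infty,\qquad \frac{\log N_2-\frac32\sigma^2}{\sigma}\to b\in\R .
\]
Here $a_N^2=Ne^{\sigma^2}$, $V_\ell$ is as in (a) for the noiseless model, and $\gamma=\PP(G\le b)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Case (a) is the variance formula of \cite{DMOV} for \DB, with the time index shifted by one. It no longer needs bounded weights or a growth condition on $N_1$. The same is true of the CLT for \ADB, by Theorem~\ref{thm:adapt} and the expansion in Section~\ref{sec:pg}, since $\sqrt N=o(N_2\sqrt{N_1})$. Case (c) shows that the shape can matter even when all moments of the weights are finite.
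\end{remark}

\section{Proofs}\label{sec:proofs}

We fix $u\in\R$, on which constants may depend, and write
\[
a=a_N,\qquad \theta=N_2/a,\qquad \Delta(\kappa)=N_2\Psi(N_2/\kappa).
\]
By (W), $\Delta(1)\to0$ and $N_1\Delta(\theta)\le B$. We use Lemma~\ref{lem:psi}(a) without comment. By Lemma~\ref{lem:psi}(c), the island $\mu'$ grown from any $m$ at time $\ell<n$ satisfies
\begin{equation}\label{eq:island}
\E\psi\bigl(s+\kappa(\mu'-mQ_\ell)\phi\bigr)\le\psi(s)+16(\|\phi\|+\|\phi\|^2)\Delta(\kappa)\qquad(s\in\R,\ \kappa>0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout this subsection the algorithm is \DB, and the assumptions of the theorem are in force.

\subsubsection{Dispersion of the islands}

\begin{lemma}\label{lem:apriori}
For any sequences of times $\ell\le n$, numbers $\kappa>0$ and bounded functions $\phi$,
\begin{enumerate}[(i)]
\item $\sum_i\omega^i_\ell\,\psi\bigl(\kappa(m^i_\ell-\eta_\ell)\phi\bigr)=O_\PP(\Delta(\kappa))$;
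\item $|(\eta^N_\ell-\eta_\ell)\phi|=O_\PP(a/N)$;
\item $\bar\Omega_\ell\to1$ in probability.
\end{enumerate}
Under {\rm(M)}, for large $N$, the left-hand sides of (i) and (ii) have expectations at most $C\Delta(\kappa)$ and $Ca/N$, uniformly in $\ell$, $\kappa$ and $\|\phi\|\le1$.
\end{lemma}

\begin{proof}
Given $\F_\ell$, the islands $\mu^i_{\ell+1}$ are i.i.d.\ with mean $\eta^N_\ell Q_\ell$. By \eqref{eq:island},
\begin{equation}\label{eq:step1}
\E\bigl[\psi\bigl(\kappa(\mu^1_{\ell+1}-\eta_{\ell+1})\phi\bigr)\bigm|\F_\ell\bigr]\le\sum_i\omega^i_\ell\,\psi\bigl(\kappa(m^i_\ell-\eta_\ell)Q_\ell\phi\bigr)+C\Delta(\kappa).
\end{equation}
Apply Lemma~\ref{lem:psi}(c) to the variables $\theta(\mu^i_{\ell+1}-\eta_{\ell+1})\phi$. This gives
\begin{equation}\label{eq:step2}
\E\Bigl[\psi\Bigl(\frac Na(\bar\mu_{\ell+1}-\eta^N_\ell Q_\ell)\phi\Bigr)\Bigm|\F_\ell\Bigr]\le16N_1\sum_i\omega^i_\ell\,\psi\bigl(\theta(m^i_\ell-\eta_\ell)Q_\ell\phi\bigr)+C.
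\end{equation}
Taking $\kappa=1$ and $\phi=\one$ in \eqref{eq:step1}, and using Jensen's inequality, we see that (i) at time $\ell$ implies (iii) at time $\ell+1$. All statements are trivial at time $0$.

\emph{Fixed horizon.} Assume (i) and (ii) at time $\ell$, and let $\eta_{\ell+1}\phi=0$. Lemma~\ref{lem:psi}(d) gives
\[
\Omega^i_{\ell+1}\psi(\kappa m^i_{\ell+1}\phi)\le C\psi(\kappa\mu^i_{\ell+1}\phi)+C\psi\bigl(\kappa(\Omega^i_{\ell+1}-1)\bigr).
\]
Average over $i$, use \eqref{eq:step1} for $\phi$ and for $\one$, and divide by $\bar\Omega_{\ell+1}$. This proves (i) at time $\ell+1$. The right-hand side of \eqref{eq:step2} is $O_\PP(1)$, so $\bar\mu_{\ell+1}\phi=O_\PP(a/N)$. This proves (ii) at time $\ell+1$.

\emph{Statement (i) under} (M). Fix $\ell$ and $\phi$, with $\eta_\ell\phi=0$ and $\|\phi\|\le1$. For $p\le\ell$, put $\phi_p=Q_{p,\ell}\phi$ and $g_p=Q_{p,\ell}\one$. Then $|\phi_p|\le r_pg_p$ with $r_p=B^2\rho^{\ell-p}$. Define
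\[
P_p(\mu)=\mu g_p\;\psi\Bigl(\kappa\frac{\mu\phi_p}{\mu g_p}\Bigr),\qquad J_p=\frac{\sum_iP_p(\mu^i_p)}{\sum_i\mu^i_pg_p}.
\]
We have $J_0=0$, and $J_\ell$ is the quantity in (i). Choose $\varepsilon>0$ with $(1+\varepsilon)^3\rho<1$.

Let $\tilde J_p$ be the same ratio computed from the selected measures $\tilde m^i$. Since $P_p$ is homogeneous of degree one, $J_p=\E[P_p(\tilde m^1)|\F_p]/\E[\tilde m^1g_p|\F_p]$. The variables $\tilde m^ig_p$ are conditionally i.i.d.\ in $[1/B,B]$. By symmetry and Chebyshev's inequality, once $N_1$ exceeds a constant depending on $\varepsilon$ and $B$,
\[
\E[\tilde J_p|\F_p]\le\E[P_p(\tilde m^1)|\F_p]\;\E\Bigl[\frac{N_1}{\sum_{i\ge2}\tilde m^ig_p}\Bigm|\F_p\Bigr]\le(1+\varepsilon)J_p .
\]

Next let $\mu'$ be grown from $m$ at time $p$. Put $b=m\phi_p/mg_p$ and $\phi'=\phi_{p+1}-bg_{p+1}$. Then $mQ_p\phi'=0$ and $|\phi'|\le2r_{p+1}g_{p+1}$. By Lemma~\ref{lem:psi}(b),
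\[
P_{p+1}(\mu')\le(1+\varepsilon)\,\mu'g_{p+1}\,\psi(\kappa b)+C\mu'g_{p+1}\,\psi\Bigl(\kappa\frac{\mu'\phi'}{\mu'g_{p+1}}\Bigr).
\]
Lemma~\ref{lem:psi}(d) with $y_*=mg_p$, followed by \eqref{eq:island}, yields
\[
\E P_{p+1}(\mu')\le(1+\varepsilon)P_p(m)+C\rho^{\ell-p}\Delta(\kappa).
\]

Now condition on the $\tilde m^i$. The variable $y=\bar\mu_{p+1}g_{p+1}$ has conditional mean $y_*=N_1^{-1}\sum_i\tilde m^ig_p\ge1/B$. If $y\ge y_*/(1+\varepsilon)$, then
\[
J_{p+1}\le\frac{1+\varepsilon}{N_1y_*}\sum_iP_{p+1}(\mu^i_{p+1}).
\]
Otherwise $|y-y_*|$ is bounded below, and so
\[
J_{p+1}\le\psi(\kappa r_{p+1})\le C\rho^{\ell-p}\psi(\kappa(y-y_*)).
\]
The last term has conditional mean at most $C\rho^{\ell-p}\Delta(\kappa)$, by Jensen's inequality and \eqref{eq:island}. Altogether,
\[
\E J_{p+1}\le(1+\varepsilon)^3\,\E J_p+C\rho^{\ell-p}\Delta(\kappa).
\]
Iterating gives $\E J_\ell\le C\Delta(\kappa)$.

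\emph{Statement (ii) under} (M). We use the telescoping argument of \cite{DG}. Taking expectations in \eqref{eq:step2} shows that
\[
\E|(\bar\mu_{p+1}-\eta^N_pQ_p)\phi''|\le C\|\phi''\|\,a/N
\]
for every deterministic $\phi''$. Let $b_p=\eta^N_p\phi_p/\eta^N_pg_p$, so that $b_0=0$, $b_\ell=\eta^N_\ell\phi$ and $|b_p|\le r_p$. The identity
\[
(b_{p+1}-b_p)\,\eta^N_pg_p=(\bar\mu_{p+1}-\eta^N_pQ_p)\phi_{p+1}-b_{p+1}(\bar\mu_{p+1}-\eta^N_pQ_p)g_{p+1}
\]
gives $\E|b_{p+1}-b_p|\le C\rho^{\ell-p}a/N$. It remains to sum over $p$.
\end{proof}

\subsubsection{The branching functional}

Fix $k\ge0$ and let $\ell=n-k$. For $\ell\le p\le n$ we have $|f_\ell|=|Q_{\ell,p}f_p|\le\|f_p\|\,Q_{\ell,p}\one$. Hence, for a constant $K$, the bounded function $v_\ell$ takes its values in the convex cone
\[
\mathcal C=\{(z,y)\in\R\times(0,\infty)^k:\ |z|\le Ky_j\text{ for all }j\}.
\]
The cone also contains $\mu v_\ell$ for every nonzero finite measure $\mu$. In particular it contains $v_*=\eta_\ell v_\ell=(0,\one)$. For $v=(z,y)\in\mathcal C$, put $t=u\theta z$ and
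\[
\Phi_k(v)=\E e^{\ii tD(y)},\qquad \Xi(v)=\Phi_k(v)-1-\ii t=\E\,\ee(tD(y)).
\]
The function $\Xi$ is singular where $y$ is small or $t$ is large. The next lemma replaces it by a regular one.

\begin{lemma}\label{lem:smooth}
For each $\delta\in(0,1/2]$ there is a smooth function $\Xi^\delta$ such that, for all $v=(z,y)$ and $x$ in $\mathcal C$,
\begin{enumerate}[(a)]
\item $|\Xi(v)-\Xi^\delta(v)|\le C\delta\,\psi(\theta|v-v_*|)$, with $C$ independent of $\delta$;
\item $|\Xi^\delta(v)|\le C_\delta\psi(\theta z)$;
\item the remainder $r(v,x)=\Xi^\delta(v+x)-\Xi^\delta(v)-\nabla\Xi^\delta(v)\cdot x$ satisfies
\[
|r(v,x)-\Xi^\delta(v_*+x)|\le C_\delta\,\psi(\theta|x|)\,\min\{1,(1\vee\theta)|v-v_*|\}.
\]
\end{enumerate}
In particular, $|\Xi(v)|\le C\psi(\theta|v-v_*|)$.
\end{lemma}

\begin{proof}
Let $d(t,y)=\E e^{\ii tD(y)}-e^{\ii t}$, so that $\Xi=\ee(t)+d(t,y)$. By \eqref{eq:mom},
\begin{equation}\label{eq:d}
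|d(t,y)|\le\min\Bigl\{2,\ 2|t|,\ \frac{t^2}2\sum_j\frac1{y_j}\Bigr\}.
\end{equation}
Put $q_j=1/y_j$. For a scalar $q$, let $L_q(\zeta)=(e^{q\zeta}-1)/q$, an entire function of $(q,\zeta)$. Conditioning on successive generations gives
\begin{equation}\label{eq:L}
\E e^{\ii tD(y)}=\exp\bigl(L_{q_1}\circ\dots\circ L_{q_k}(\ii t)\bigr).
\end{equation}
Since $L_q(\zeta)=\zeta+O(\zeta^2)$, we have $d(t,y)=t^2g(t,q)$ for an entire function $g$ of $(t,q_1,\dots,q_k)$ that does not depend on $N$. Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and has compact support. Set
\[
\Xi^\delta(v)=\ee(t)+t^2g(t,q)\,\chi(\delta t)\prod_j\chi(\delta q_j).
\]
Then (b) is clear.

For (a), the difference is at most $|d(t,y)|$, and it vanishes unless $|t|>1/\delta$ or some $y_j<\delta$. In the first case $|d|\le2\le2\delta\psi(t)$. In the second case $|z|\le K\delta$ and $|v-v_*|\ge1/2$. Since $|z|/y_{j'}\le K$ for all $j'$, the bound \eqref{eq:d} gives $|d|\le C\delta\min(\theta,\theta^2)\le C\delta\psi(\theta|v-v_*|)$.

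For (c), we claim that on $\mathcal C$ the derivatives of $\Xi^\delta$ of orders $1$, $2$ and $3$ are bounded by
\[
C_\delta\theta,\qquad C_\delta\theta^2,\qquad C_\delta\theta^2(1\vee\theta),
\]
respectively. As a function of $(t,y)$, $\Xi^\delta$ has bounded derivatives of these orders, because $\partial_{y_j}=-q_j^2\partial_{q_j}$. This proves the claim when $\theta\ge1$, and for pure $z$-derivatives when $\theta<1$. Now let $\theta<1$, and consider a derivative that has order $p$ in $z$ and involves some $y_j$. It equals $\theta^pq_j^2t^{(2-p)_+}$ times a smooth compactly supported function of $(t,q)$. On $\mathcal C$ we have $q_j|t|\le K|u|\theta$, so this derivative is at most $C_\delta\theta^2$. The claim follows.

Both $\Xi^\delta$ and its gradient vanish at $v_*$, so $\Xi^\delta(v_*+x)=r(v_*,x)$. Compare $r(v,x)$ with $r(v_*,x)$ using the integral form of the remainder, first with the gradient and then with the Hessian. All the segments involved lie in $\mathcal C$. We obtain the bounds $C_\delta\theta|x|$ and $C_\delta\theta^2|x|^2$, each multiplied by $\min\{1,(1\vee\theta)|v-v_*|\}$. This proves (c).
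\end{proof}

We now define functionals of an island $\mu$, with $m=\mu/\mu\one$, by
\[
F_n(\mu)=\ii u\theta\,\mu f_n,\qquad F_{\ell-1}(\mu)=\mu\one\,\{\Phi_{n-\ell}(mQ_{\ell-1}v_\ell)-1\}\quad(1\le\ell\le n).
\]
Their real parts are nonpositive. The branching property at the first generation reads
\[
\Phi_{k+1}(z,y_1,\dots,y_{k+1})=\exp\bigl[y_1\{\Phi_k(z/y_1,y_2/y_1,\dots,y_{k+1}/y_1)-1\}\bigr].
\]
It shows that
\begin{equation}\label{eq:expF}
e^{F_\ell(\mu)}=\Phi_{n-\ell}(\mu v_\ell)\qquad(0\le\ell\le n).
\end{equation}
Let $\mathbf F_\ell=\sum_iF_\ell(\mu^i_\ell)$. Then $\mathbf F_0=0$ and $\mathbf F_n=\ii u\bar\Omega_n\err$.

\subsubsection{One step of the algorithm}

\begin{lemma}\label{lem:onestep}
Let $k$ be fixed and $\ell=n-k\ge1$. Then
\[
\E[e^{\mathbf F_\ell}\mid\F_{\ell-1}]=\exp\{\mathbf F_{\ell-1}+c_\ell(u)\}+o_\PP(1).
\]
\end{lemma}

\begin{proof}
We drop the index $\ell-1$ from $\omega^i$ and $m^i$. Let $\E_i$ denote expectation over an island $\mu'$ grown from $m^i$. Write
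\[
S=\mu'v_\ell=X_1+\dots+X_{N_2},\qquad X_j=\frac{w_{\ell-1}(x_j,x'_j)\,v_\ell(x_j')}{N_2},\qquad s^i=\E_iS=m^iQ_{\ell-1}v_\ell .
\]
Since $s^i-v_*=(m^i-\eta_{\ell-1})Q_{\ell-1}v_\ell$, Lemma~\ref{lem:apriori}(i) applied to each coordinate gives
\begin{equation}\label{eq:si}
\sum_i\omega^i\psi(\kappa|s^i-v_*|)=O_\PP(\Delta(\kappa)).
\end{equation}
By definition,
\begin{equation}\label{eq:Fsplit}
\frac{\mathbf F_{\ell-1}}{\bar\Omega_{\ell-1}}=N_1\sum_i\omega^i\{\Phi_k(s^i)-1\}=\ii u\frac Na\,\eta^N_{\ell-1}f_{\ell-1}+N_1\sum_i\omega^i\,\Xi(s^i).
\end{equation}
This is $O_\PP(1)$, by Lemma~\ref{lem:apriori}(ii), Lemma~\ref{lem:smooth} and \eqref{eq:si} with $\kappa=\theta$.

For a function $\Upsilon$ on $\mathcal C$, define
\[
\mathcal T\Upsilon=N_1\sum_i\omega^i\{\E_i\Upsilon(S)-\Upsilon(s^i)\}-N\,\E\,\Upsilon\Bigl(v_*+\frac{W_\ell v_\ell(\xi_\ell)}{N_2}\Bigr).
\]
For $\Upsilon=\Xi$, the term subtracted at the end is $c_\ell(u)$, which is bounded. The islands at time $\ell$ are conditionally i.i.d., and $\Phi_k-\Xi$ is affine. Hence \eqref{eq:expF} gives
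\[
\E[e^{\mathbf F_\ell}\mid\F_{\ell-1}]=\Bigl(1+\frac{\mathbf F_{\ell-1}/\bar\Omega_{\ell-1}+c_\ell(u)+\mathcal T\Xi}{N_1}\Bigr)^{N_1}.
\]
As $N_1\to\infty$ and $\bar\Omega_{\ell-1}\to1$, it suffices to prove that $\mathcal T\Xi\to0$ in probability.

By \eqref{eq:island}, \eqref{eq:si} and (W), a single tight sequence of random variables bounds $|\mathcal T\Upsilon|$ for all $\Upsilon$ with $|\Upsilon(v)|\le\psi(\theta|v-v_*|)$. By Lemma~\ref{lem:smooth}(a), it is therefore enough to prove that $\mathcal T\Xi^\delta\to0$ for each fixed $\delta$.

We replace the $X_j$ by their mean $\bar X=s^i/N_2$, one at a time. The vector
\[
U_j=X_1+\dots+X_{j-1}+(N_2-j)\bar X
\]
lies in $\mathcal C$ when $N_2\ge2$, and it is independent of $X_j$. The gradient terms therefore cancel in the telescoping sum, and
\[
\E_i\Xi^\delta(S)-\Xi^\delta(s^i)=\sum_{j=1}^{N_2}\E_i\bigl[r(U_j,X_j)-r(U_j,\bar X)\bigr].
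\]
By Jensen's inequality and (W), $N\psi(\theta|\bar X|)\le N\E_i\psi(\theta|X_1|)\le C$. Put $\kappa=1\vee\theta$. Lemma~\ref{lem:smooth}(c) then gives
\begin{equation}\label{eq:three}
N_1\{\E_i\Xi^\delta(S)-\Xi^\delta(s^i)\}=N\E_i\Xi^\delta(v_*+X_1)-N\Xi^\delta(v_*+\bar X)+O\bigl(\max_j\E_i\kappa|U_j-v_*|\bigr),
\end{equation}
with a deterministic implied constant. We average the three terms against $\omega^i$.

For the third term, note that $\Delta(\kappa)=\Delta(1)\vee\Delta(\theta)\to0$, and that
\[
\kappa|U_j-v_*|\le\kappa|s^i-v_*|+\kappa|\bar X|+\kappa\Bigl|\sum_{j'<j}(X_{j'}-\bar X)\Bigr|.
\]
The average of $\kappa|s^i-v_*|$ tends to zero in probability, by \eqref{eq:si} and Jensen's inequality. Next, $\kappa|\bar X|\le C/(N_2\wedge a)\to0$. The last summand has $\psi$-moment at most $C\Delta(\kappa)$ by Lemma~\ref{lem:psi}(c), so its mean tends to zero uniformly in $i$ and $j$.

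By Lemma~\ref{lem:smooth}(b), the second term is at most $C(N/a^2)(m^if_{\ell-1})^2\le C|m^if_{\ell-1}|$ in modulus. Its average tends to zero by \eqref{eq:si} with $\kappa=1$.

The first term equals $m^i\phi$, where
\[
\phi(x)=N\int\Xi^\delta\Bigl(v_*+\frac{w_{\ell-1}(x,x')v_\ell(x')}{N_2}\Bigr)R_{\ell-1}(x,\dd x').
\]
This function is deterministic and bounded. By Lemma~\ref{lem:apriori}(ii), the average $\eta^N_{\ell-1}\phi$ equals $\eta_{\ell-1}\phi+o_\PP(1)$. Finally, $\eta_{\ell-1}\phi$ is exactly the term subtracted in $\mathcal T\Xi^\delta$.
\end{proof}

\subsubsection{Conclusion}

By Lemma~\ref{lem:apriori}, $\err$ is tight and $\mathbf F_n=\ii u\err+o_\PP(1)$. The same lemma gives the bound on $\E|\err|$ under (M). The conditional expectation and the exponential in Lemma~\ref{lem:onestep} have modulus at most one, so we may take expectations there. For each fixed $L\le n$ this gives
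\begin{equation}\label{eq:iterate}
\E e^{\ii u\err}=\exp\Bigl(\sum_{\ell>n-L}c_\ell(u)\Bigr)\,\E e^{\mathbf F_{n-L}}+o(1).
\end{equation}
If $n$ is fixed, we take $L=n$ and are done.

Passing to subsequences, it remains to treat $n\to\infty$ under (M). For $D=D(y)$ we have
\[
|\E\,\ee(tD)|\le2(1+\E D^2)\psi(t).
\]
By \eqref{eq:mom} and $\|f_\ell\|\le B\rho^{n-\ell}$, it follows that $|c_\ell(u)|\le C(n-\ell+1)\rho^{n-\ell}$. Now use \eqref{eq:Fsplit} with $\ell-1=n-L$. All $y$-coordinates of $s^i$ are at least $1/B$, so $|\Xi(s^i)|\le CL\,\psi(u\theta m^if_{n-L})$. The expectation bounds of Lemma~\ref{lem:apriori} give, for large $N$,
\[
\E|\mathbf F_{n-L}/\bar\Omega_{n-L}|\le CL\rho^L,
\]
with $C$ independent of $L$. Since $\bar\Omega_{n-L}\to1$, we obtain \eqref{eq:main} by letting $N\to\infty$ and then $L\to\infty$ in \eqref{eq:iterate}. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

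Whether or not selection occurs at time $\ell$, the selection rule ensures that
\begin{equation}\label{eq:lam}
\frac1{N_1}\sum_i\lambda^i=1,\qquad\frac1{N_1}\sum_i(\lambda^i)^2\le1+\tau .
\end{equation}
Write $\nu^i=\lambda^i\tilde m^i$ and $\bar\nu=N_1^{-1}\sum_i\nu^i$. Passing to subsequences, we may assume that one of two cases holds. In case A, $N_1\theta^2\to\infty$. In case B, $N_1\theta^2$ is bounded, and then \eqref{eq:U} is in force.

\emph{Step 1: consistency.} For bounded $\phi$, we claim that in probability
\begin{equation}\label{eq:cons}
\frac1{N_1}\sum_i|(\mu^i_\ell-\eta_\ell)\phi|\to0,\qquad\frac1{N_1}\sum_i|(\nu^i-\eta_\ell)\phi|\to0 .
\end{equation}
The first limit is trivial at time $0$. Assume it at time $\ell$, so that $\bar\Omega_\ell\to1$. Without selection, $\nu^i=\mu^i_\ell/\bar\Omega_\ell$. With selection, the second average has conditional mean $(N_1\bar\Omega_\ell)^{-1}\sum_i|\mu^i_\ell(\phi-\eta_\ell\phi)|$. The second limit follows in both cases. By \eqref{eq:island} with $\kappa=1$, the conditional mean of $|(\mu^i_{\ell+1}-\nu^iQ_\ell)\phi|$ is at most $\lambda^i\,o(1)$. This gives the first limit at time $\ell+1$.

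\emph{Step 2: in case A, selection occurs with vanishing probability.} We show by induction that, for bounded $\phi$,
\begin{equation}\label{eq:caseA}
\sum_i\psi\bigl(\theta(\mu^i_\ell-\eta_\ell)\phi\bigr)=O_\PP(1),\qquad\sum_i\psi\bigl(\theta(\nu^i-\eta_\ell)\phi\bigr)=O_\PP(1).
\end{equation}
We use the fact that $\sum_i\psi(t_i)=s$ implies $\sum_it_i^2\le s+s^2$. The first bound at time $\ell$ thus gives
\[
\frac1{N_1}\sum_i(\Omega^i_\ell-1)^2=O_\PP\Bigl(\frac1{N_1\theta^2}\Bigr)=o_\PP(1).
\]
So, with probability tending to one, there is no selection at time $\ell$. On that event,
\[
(\nu^i-\eta_\ell)\phi=\{(\mu^i_\ell-\eta_\ell)\phi-(\bar\Omega_\ell-1)\eta_\ell\phi\}/\bar\Omega_\ell .
\]
The second bound follows, since $N_1\psi(\theta(\bar\Omega_\ell-1))\le\sum_i\psi(\theta(\Omega^i_\ell-1))$. By \eqref{eq:island} and \eqref{eq:lam}, growing the islands adds at most $C\sum_i\{\lambda^i+(\lambda^i)^2\}\Delta(\theta)\le C$ in conditional mean. This gives the first bound at time $\ell+1$, and proves \eqref{eq:caseA}. Consequently,
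\begin{equation}\label{eq:L2}
\frac1{N_1}\sum_i\{(\nu^i-\eta_\ell)\phi\}^2\to0\quad\text{in probability in case A}.
\end{equation}

\emph{Step 3: selection does not move the estimator.} We claim that $(N/a)(\bar\nu-\eta^N_\ell)f_\ell\to0$ in probability. This quantity is zero without selection, which settles case A. With selection it is conditionally centered, with variance at most $N_1\theta^2\sum_i\omega^i_\ell(m^i_\ell f_\ell)^2$. In case B this tends to zero by \eqref{eq:cons}.

\emph{Step 4: mutation.} Define
\[
\phi_\lambda(x)=N\int\ee\Bigl(\frac{u\lambda w_\ell(x,x')f_{\ell+1}(x')}a\Bigr)R_\ell(x,\dd x'),\qquad
\zeta_i=\frac{\ii u\,\nu^if_\ell}a+\frac{\tilde m^i\phi_{\lambda^i}}N .
\]
Given the outcome of step (1) of the algorithm, the characteristic function of $(N/a)\bar\mu_{\ell+1}f_{\ell+1}$ at $u$ is $\prod_i(1+\zeta_i)^{N_2}$. Since $|1+\zeta_i|\le1$, this product differs from $\exp(N_2\sum_i\zeta_i)$ by at most $N_2\sum_i|\zeta_i|^2$.

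This error tends to zero in probability. In case A, use $\|\phi_\lambda\|\le C(\lambda+\lambda^2)$, \eqref{eq:lam} and \eqref{eq:L2} to bound it by $(N/a^2)\,o_\PP(1)+C/N_2$. In case B, the inequality $|e^{\ii t}-1|\le|t|$ gives $|\zeta_i|\le C\lambda^i/a$, so the error is at most $CN/a^2$. Taking $\lambda=a$ in \eqref{eq:U} gives $N\le Ba^\beta$, and hence $N/a^2\to0$.

Let $\beta'=2$ in case A and $\beta'=\beta$ in case B. Then
\[
\|\phi_\lambda-\lambda\phi_1\|\le C\bigl(|\lambda-1|+|\lambda-1|^{\beta'}\bigr).
\]
For $\lambda\le2$ this follows from $|\ee(\lambda t)-\lambda\ee(t)|\le4|\lambda-1|\psi(t)$. For $\lambda>2$ it follows from $N\Psi(a/\lambda)\le B\lambda^{\beta'}$. The average of this bound over the $\lambda^i$ tends to zero in probability. In case A this is \eqref{eq:L2} with $\phi=\one$. In case B it follows from \eqref{eq:cons} with $\phi=\one$, \eqref{eq:lam} and H\"older's inequality.

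Also $\bar\nu\phi_1=\eta_\ell\phi_1+o_\PP(1)$ by \eqref{eq:cons}, and $\eta_\ell\phi_1=c^\circ_{\ell+1}(u)$. Together with Step 3, these estimates give
\[
\E\exp\Bigl(\ii u\frac Na\bar\mu_{\ell+1}f_{\ell+1}\Bigr)=e^{c^\circ_{\ell+1}(u)}\,\E\exp\Bigl(\ii u\frac Na\eta^N_\ell f_\ell\Bigr)+o(1).
\]
We conclude by induction on $\ell$, starting from $\eta^N_0f_0=0$. For $|u|\le1$ we have $|c^\circ_p(u)|\le C|u|$. So at each step $(N/a)\bar\mu_{\ell+1}f_{\ell+1}$ is tight, by L\'evy's truncation inequality. We may therefore replace $\bar\mu_{\ell+1}$ by $\eta^N_{\ell+1}=\bar\mu_{\ell+1}/\bar\Omega_{\ell+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:rv}}

We use Karamata's theorem and Potter's bounds \cite[Sections~1.5--1.6]{BGT}. For $c\ge1$,
\[
\Psi(c)\le C\int_0^\infty\psi'(s)T(cs)\,\dd s\le CT(c).
\]
Since $\alpha>1$, condition (W) follows. Take $\beta\in(\alpha,2)$. Potter's bounds give \eqref{eq:U} for $1\le\lambda\le a$, after enlarging $B$, and they also give $N\le Ca^\beta$. For $\lambda>a$ we then have $N\Psi(a/\lambda)\le CN\lambda/a\le C\lambda^\beta$. Thus Theorem~\ref{thm:adapt} applies in (a) and Theorem~\ref{thm:main} applies in (b).

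Let $\mathcal K$ be the closure of the range of $v_\ell$. It is compact, and $|z|\le Ky_j$ on it. Put
\[
I_\vartheta(s,z,y)=\E\,\ee\bigl(usz\,D(\one+sy/\vartheta)\bigr).
\]
By \eqref{eq:mom}, $|I_\vartheta|\le C\psi(s)$. This function is jointly continuous on $[0,\infty]\times(0,\infty)\times\mathcal K$. For $\vartheta>0$, continuity follows from \eqref{eq:L}. At $\vartheta=0$ it follows from \eqref{eq:d}, which gives
\[
|I_\vartheta-I_0|\le Cs^2z^2\sum_j\frac{\vartheta}{\vartheta+sy_j}\le C\vartheta s .
\]

Now $c_\ell(u)=N\E I_\theta(W_\ell/a,v_\ell(\xi_\ell))$, and $c^\circ_\ell(u)$ is the same expression with $I_0$. By (R$_\alpha$), the measures $N\PP\bigl((W_\ell/a,v_\ell(\xi_\ell))\in\cdot\bigr)$ converge weakly to $\alpha s^{-1-\alpha}\dd s\otimes\pi_\ell$ on $[\varepsilon,1/\varepsilon]\times\mathcal K$, for every $\varepsilon\in(0,1)$. By Karamata's theorem,
\[
\limsup_NN\E\bigl[\psi(W_\ell/a);\ W_\ell/a\notin[\varepsilon,1/\varepsilon]\bigr]\le C(\varepsilon^{2-\alpha}+\varepsilon^{\alpha-1}).
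\]
Hence $c^\circ_\ell\to\Lambda_{\ell,0}$, and $c_\ell\to\Lambda_{\ell,\vartheta}$ when $\theta\to\vartheta$. This proves the convergence statements and (i).

The function $t\mapsto\int_0^\infty\ee(st)s^{-1-\alpha}\dd s$ is positively homogeneous of degree $\alpha$, which gives the formula in (ii). The inequality $\E Z_k^\alpha>1$ is Jensen's. By the theorems of Kolmogorov and Yaglom \cite[Section~I.9]{AN}, $\PP(Z_k>0)\sim2/k$, and the law of $2Z_k/k$ given $Z_k>0$ tends to the unit exponential law. The conditional second moments are bounded, because $\E Z_k^2=k+1$. The asymptotic formula for $\E Z_k^\alpha$ follows.

For (iii), a change of variables gives $\Lambda_\vartheta(u)=u^\alpha\Lambda_{u\vartheta}(1)$ for $u>0$. By dominated convergence, $u^{-\alpha}\operatorname{Re}\Lambda_\vartheta(u)$ tends to $\operatorname{Re}\Lambda_0(1)$ as $u\to0$, and to $\operatorname{Re}\Lambda_\infty(1)$ as $u\to\infty$. Under the assumption of (iii), these limits are negative and distinct, by (ii). This is impossible for a stable law, since the real part of its exponent has the form $-c|u|^{\alpha'}$. \qed

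\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:pg}

By \eqref{eq:L}, the moments of $D(y)$ are polynomials in the $q_j=1/y_j$. They are therefore bounded when all $y_j\ge1$. For such $y$,
\[
\Bigl|\E\,\ee(tD(y))+\frac{t^2}2\Bigl(1+\sum_j\frac1{y_j}\Bigr)\Bigr|\le C|t|^3 .
\]
Use this in $c_\ell(u)$ on the event $\{W_\ell\le\varepsilon a\}$, where $\varepsilon<1$. The resulting error is at most $C\varepsilon N\Psi(a)\le C\varepsilon$. The complementary event contributes $o(1)$ to both $c_\ell(u)$ and \eqref{eq:var}, by assumption. Hence $\sum_\ell c_\ell(u)\to-u^2\varsigma^2/2$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

(a) Since $\Psi(c)\le C/c^2$, condition (W) holds. The remaining hypotheses of Theorem~\ref{thm:gauss} follow by dominated convergence.

(b) We have $\Psi(c)\le C(1+\log c)/c^2$ for $c\ge1$, which gives (W). Also $N\E[\psi(W_\ell/a);W_\ell>\varepsilon a]\le C_\varepsilon N/a^2\to0$. Integration by parts gives
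\[
\E[W_\ell^2f_\ell^2(\xi_\ell);W_\ell\le t]=(2V_\ell+o(1))\log t\qquad(t\to\infty).
\]
Because $|f_\ell|\le KH_{\ell,j}$, we have for $w>0$
\[
\frac{f_\ell^2}{1+wH_{\ell,j}/N_2}=f_\ell^2\,1_{\{w\le N_2\}}+O\Bigl(\frac w{N_2}\wedge\frac{N_2}w\Bigr).
\]
Moreover, $\E[W_\ell^2\min(W_\ell/N_2,N_2/W_\ell)]=O(1)$. So the $\ell$th term of \eqref{eq:var} equals
\[
\frac{2V_\ell}{\log N}\bigl\{\log a+(n-\ell)\log(a\wedge N_2)\bigr\}+o(1),
\]
which has the stated limit.

(c) Append $G$ to the state. This changes neither $f_\ell$ nor $H_\ell$. We have $\Psi(c)\le Ce^{\sigma^2}/c^2$ and $e^{\sigma^2}=o(N_2)$, so (W) holds. Let $Y=e^{\sigma G-\sigma^2/2}$ be the noise. Under the probability measure with density $Y^2e^{-\sigma^2}$, the variable $\log Y$ has law $\mathsf N(\frac32\sigma^2,\sigma^2)$. Since $(\log a-\frac32\sigma^2)/\sigma\to\infty$, the ratio $Y/a$ tends to zero in probability under this measure. This gives the Lindeberg condition, and removes the truncation in \eqref{eq:var}. Under the same measure, the mean of $(1+cY/N_2)^{-1}$ tends to $\PP(G\le b)$ for each fixed $c>0$. Dominated convergence over the noiseless weight and the position now gives \eqref{eq:var} with the stated limit. \qed

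\appendix
\section{Technical results}

Part (c) of the following lemma is an inequality of the type proved by von Bahr and Esseen \cite{vBE}.

\begin{lemma}\label{lem:psi}
Let $s,t\in\R$, let $\lambda\ge0$, and let $\varepsilon,\kappa>0$.
\begin{enumerate}[(a)]
\item We have $\min(t^2,|t|)\le\psi(t)\le\min(t^2,2|t|)$ and $\psi(\lambda t)\le\max(\lambda,\lambda^2)\psi(t)$.
\item We have $\psi(s+t)\le(1+\varepsilon)\psi(s)+(1+1/\varepsilon)\psi(t)$.
\item For independent integrable random variables $X_j$,
\[
\E\psi\Bigl(s+\sum_j(X_j-\E X_j)\Bigr)\le\psi(s)+16\sum_j\E\psi(X_j).
\]
\item If $B\ge1$, $y>0$, $y_*\ge1/B$ and $|z|\le ry$, then
\[
y\,\psi(\kappa z/y)\le2B\,\psi(\kappa z)+4B^2(r+r^2)\,\psi(\kappa(y-y_*)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because, on $(0,\infty)$, $\psi(t)/t$ is nondecreasing and $\psi(t)/t^2$ is nonincreasing.

For (b), put $p=1/(1+\varepsilon)$. Convexity gives $\psi(s+t)\le p\psi(s/p)+(1-p)\psi(t/(1-p))$, and we apply (a).

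For (c), note that $\psi'$ is $2$-Lipschitz and bounded by $2$. Hence $\psi(s+t)\le\psi(s)+\psi'(s)t+4\psi(t)$. Add the centered variables one at a time. Then use $\E\psi(X-\E X)\le4\E\psi(X)$, which follows from (b) and Jensen's inequality.

For (d), if $y\ge1/(2B)$, the left-hand side is at most $\max(1,1/y)\psi(\kappa z)\le2B\psi(\kappa z)$. Otherwise $y\le1$ and $|y-y_*|\ge1/(2B)$. The left-hand side is then at most $(r+r^2)\psi(\kappa)$, and $\psi(\kappa)\le4B^2\psi(\kappa(y-y_*))$.
\end{proof}

\end{document}
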